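# Hard Gates Cannot Be Removed: Separating Bias Classifiers with a Skip Connection from ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias part of a ReLU network is piecewise constant, and it has been proposed as a classifier that offers no gradient to an attacker. Does such a discontinuous component add power, or does it merely hide an ordinary network of similar size? We show that it adds superpolynomial power, assuming pseudorandom functions in $\mathrm{NC}^1$.

We construct a task on which a polynomial-size bias classifier with one skip connection has robust accuracy $1$ at $\ell_\infty$ radius $1/8$. Polynomial-size ReLU networks of any depth, even with longer weights, do essentially no better than a constant classifier. We also construct a continuous, $1$-Lipschitz function that has polynomial size with Heaviside gates and superpolynomial size without them, when both networks have bounded real weights. So branching cannot be removed from piecewise linear programs at a polynomial cost independent of the precision of their constants. Under a subexponential assumption, the lower bounds become $2^{n^{\Omega(1)}}$. The main tool is a small network whose bias is a pseudorandom number with superpolynomially many digits.

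## 1 Introduction

Many defenses against adversarial examples insert a discontinuous operation into a neural network. Most have been broken by replacing that operation with a differentiable substitute (Athalye et al., 2018). This experience suggests that a discontinuous network is always an ordinary network in disguise.

The bias classifier of [BC] is a clean test case. A ReLU network can be written as

$$\mathcal F(x)=W_xx+B_x,$$

where $W_x$ and $B_x$ are constant on each linear region, and the bias classifier uses $\mathcal B_{\mathcal F}(x)=B_x$ as its score. The authors of [BC] ask whether a network of a given structure can provably reach the highest possible robust accuracy. They prove such guarantees against specified attacks, and they leave open the design of structures suited to the bias classifier.

A similar issue arises in the complexity theory of networks. Hertrich & Sering (2024) identify ReLU networks with programs that use affine maps and maxima but no branching, and they ask whether this restriction can force superpolynomial size. For short integer coefficients there is now a strong positive result: polynomial-time optimization over integral polytopes can always be carried out exactly by polynomial-size ReLU networks [VEF]. Networks, however, have real weights, and their size is the number of neurons. This leads to the following question.

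**Question. Can a network that uses a bias part, or other hard gates, always be replaced by an ordinary ReLU network with polynomially more neurons, without changing its robust accuracy or the continuous function that it computes?**

We answer both parts negatively under a standard cryptographic assumption. In [BC], a linear term is added before the bias is taken, which leaves the classifier unchanged. We add it afterwards, as a skip connection. The contributions are as follows.

First, the bias of a network with $n^{O(1)}$ neurons can be a pseudorandom number with $P$ digits, where $P$ is superpolynomial in $n$ (Theorem 4). The weights are public and the seed is the input.

Second, on a resulting classification task, a bias classifier with a skip connection and $n^{O(1)}$ neurons has robust accuracy $1$ against all attacks. Ordinary classifiers with $P/2$ neurons have robust accuracy at most $1/2+1/P$, whatever their depth. This is tight, because $O(P)$ neurons suffice (Theorem 5).

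Third, the separation persists for a continuous target. There is a $1$-Lipschitz piecewise linear function that is computed by $n^{O(1)}$ ReLU and Heaviside units but needs $\Omega(P)$ ReLU neurons with bounded real weights (Theorem 7).

Finally, this function is a uniform limit of ReLU networks with one fixed polynomial-size architecture. So arbitrarily good approximation at a fixed size does not imply exact representation at a polynomially larger size with exponentially bounded weights (Corollary 9).

The lower bounds restrict either the length or the magnitude of the competitor's weights, and our own networks satisfy both restrictions. No restriction is needed if the pseudorandom function is also secure against ReLU networks with arbitrary real weights.

## 2 Related Work

**Bias Classifiers and Robustness.** The bias classifier goes back to Yu & Gao (2021). Its universality theorem in [BC] allows an exceptional set of small volume and gives no size bound. Li et al. (2022) prove exponential size bounds for robust classification, and Yu et al. (2024) study robust memorization at every radius below half the class separation. Neither compares continuous with discontinuous networks.

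Bubeck et al. (2018) and Degwekar et al. (2019) use cryptography to make robust classifiers hard to learn or to compute. In our task the robust classifier is known and small, and the competitor may depend on all of its weights.

**Exact Representation.** ReLU networks compute exactly the continuous piecewise linear (CPWL) functions (Arora et al., 2018), and two hidden layers suffice if size is ignored (Brunck et al., 2026). Exponential lower bounds are known for restricted depth (Telgarsky, 2016; Safran, 2026) and for monotone or input-convex networks (Hertrich & Loho, 2024). Khalife et al. (2024) study exact representation with threshold activations.

The closest work is Hertrich & Sering (2024), which raises the branching problem, together with [VEF]. The latter also reports a related theorem for positively homogeneous CPWL functions with integer coefficients of polynomial bit length. We show that a general method for removing branching must depend on the bit length. To our knowledge, no superpolynomial separation at unrestricted depth was known between networks with and without hard gates for a continuous target.

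**Techniques.** Parallel computation by Chinese remaindering and statistical masking of integers are standard in cryptography (Algesheimer et al., 2002; Applebaum et al., 2011; Cheon et al., 2013). Our generator iterates them, using each output to mask the next, longer computation. We also use the Lovász extension (Lovász, 1983), differences of convex functions (Hartman, 1959; Zhang et al., 2018), and repeated folding (Telgarsky, 2016). Turning a structural property of small circuits into a distinguisher is the idea behind natural proofs (Razborov & Rudich, 1997).

## 3 Bias Classifier with a Skip Connection

This section defines the models, states the assumption, and constructs a network with a pseudorandom bias.

### 3.1 Networks and Classifiers

Let $\mathbb I=[0,1]$. Logarithms have base $2$. A *ReLU network* $\mathcal F:\mathbb R^d\to\mathbb R$ with $s$ neurons is given by

$$z_j(x)=\ell_j(x)+\sum_{i<j}w_{ji}\operatorname{ReLU}(z_i(x))\quad(1\le j\le s+1),\qquad \mathcal F=z_{s+1},\tag{1}$$

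where the $\ell_j$ are affine. Its *weights* are the $w_{ji}$ and all coefficients of the $\ell_j$, including their constant terms. The depth is unrestricted. The identity $u=\operatorname{ReLU}(u)-\operatorname{ReLU}(-u)$ converts (1) into a layered network of polynomially larger size.

The bias $\mathcal B_{\mathcal F}(x)$ is the constant term of $\mathcal F$ on a full-dimensional linear region containing $x$. If there are several such regions, our results hold for every choice.

**Definition 1.** *A score $\psi$ predicts $+1$ where $\psi>0$ and $-1$ elsewhere. The score $\mathcal F$ is an* ordinary classifier, *and $\mathcal B_{\mathcal F}$ is a* bias classifier. *A score $\mathcal B_{\mathcal F}(x)+w\cdot x$ is a* bias classifier with a skip connection. *The* robust accuracy *at radius $\rho$ on a distribution $\mathcal D$ is the probability, over $(x,c)\sim\mathcal D$, that every $x'$ with $\|x'-x\|_\infty<\rho$ receives the label $c$.*

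As in [BC], perturbation balls are open.

### 3.2 Hardness Assumption

A *branching program* is a directed acyclic graph with two sinks, labeled $0$ and $1$, and a non-sink start node. Each non-sink node reads one input bit and has one outgoing edge for each value of that bit.

**Definition 2.** *Let $S\le2^n$. An $(n,S)$-generator consists of a distribution $\mathcal K$ on $\{0,1\}^n$ and branching programs $\varphi_1,\dots,\varphi_S$ with at most $n$ nodes each. No Boolean circuit with at most $S$ gates may distinguish*

$$(\varphi_1(k),\dots,\varphi_S(k)),\qquad k\sim\mathcal K,$$

*from a uniform string with advantage greater than $1/S$. The generator is* real-secure *if the same also holds for ordinary classifiers with at most $S$ neurons and arbitrary real weights.*

**Assumption 3.** *There are $(n,S)$-generators with $S=n^{\omega(1)}$.*

This follows from any pseudorandom function in $\mathrm{NC}^1$ that is secure against polynomial-size circuits. Indeed, $\mathrm{NC}^1$ has polynomial-size branching programs, and we can take $\varphi_j(k)$ to be the value at the $j$-th input under the key $k$, which may be preprocessed. Such functions exist if factoring Blum integers or decisional Diffie–Hellman is hard (Naor & Reingold, 2004). Subexponential security gives $S=2^{n^{\Omega(1)}}$. Real-security is a stronger hypothesis, and we say explicitly when it is used.

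From now on, $C$ is a sufficiently large absolute constant. We fix $n\ge C$, an $(n,S)$-generator, and an integer $P$ with

$$n^C\le P\le S^{1/(2C)}.\tag{2}$$

Constants in $O(\cdot)$ do not depend on $C$, $P$ or $S$. A *test* is a Boolean circuit with at most $S/2$ gates, applied to the binary digits of an integer. If the generator is real-secure, an ordinary classifier with at most $S/2$ neurons also counts as a test.

### 3.3 The Bias Can Be a Long Pseudorandom Number

Let $y_0=(1/2,\dots,1/2)\in\mathbb I^N$. For $\sigma\in\{0,1\}^N$, let $O_\sigma$ be the open orthant on which $y_j>1/2$ if $\sigma_j=1$ and $y_j<1/2$ if $\sigma_j=0$.

**Theorem 4.** *There are integers $N=O(n^4)$ and $M\in[2^P,2^{2P}]$, a distribution $\Sigma$ on $\{0,1\}^N$, and a map $X:\{0,1\}^N\to\{0,\dots,2M-1\}$ with the following properties. Write*

$$a(\sigma)=\frac14+\frac{X(\sigma)}{4M}.$$

1. *No test distinguishes $X(\sigma)$, $\sigma\sim\Sigma$, from a uniform element of $\{0,\dots,M-1\}$ with advantage greater than $1/P$.*
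2. *A ReLU network $\mathcal E$ satisfies $\mathcal E(g,g\sigma)=g\,a(\sigma)$ for all $g\ge0$ and all $\sigma$.*
3. *A ReLU network $\mathcal G$ satisfies $\mathcal B_{\mathcal G}(y)=a(\sigma)$ for all $\sigma$ and all $y\in O_\sigma$.*

*Both networks have $O(n^{12})$ neurons. Their weights are rational numbers in $[-1,1]$ with $O(P)$ bits.*

**Proof Idea.** Let $q$ be a product of many primes. One short product of integer matrices can run a different branching program modulo each prime. This gives an integer $Y$ whose residue modulo $q$ is pseudorandom. We have no small network for the reduction modulo $q$, and the quotient may reveal the key.

We therefore output $Y+qX'$, where $X'$ is a shorter pseudorandom integer that hides the quotient. The new output is longer than $X'$ by a factor $1+\Omega(n^{-2})$, and the cost in neurons is additive. So $O(n^2\log P)$ rounds produce $P$ digits. A Lovász extension then places the result in the bias. The full proof is in Appendix A.

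## 4 Separation from ReLU Networks

Inputs are now written $x=(t,y)\in\mathbb I\times\mathbb I^N$.

### 4.1 Robust Accuracy

Let $\mathcal D$ be the following distribution. Draw $\sigma\sim\Sigma$ and an independent uniform label $c\in\{-1,1\}$, and output the point

$$x_{\sigma,c}=\Big(a(\sigma)+\frac c8,\ y_0+\frac{2\sigma-\mathbf 1}{8}\Big).\tag{3}$$

The two classes are at $\ell_\infty$ distance $1/4$. Hence $1/8$ is the largest radius at which robust accuracy $1$ is possible.

**Theorem 5.** *The following hold on $\mathcal D$ at radius $1/8$.*

1. *The bias classifier with a skip connection $t-\mathcal B_{\mathcal G}(y)$, which has $O(n^{12})$ neurons, has robust accuracy $1$.*
2. *Let $\mathcal F$ have at most $P/2$ neurons and rational weights of at most $S^{1/C}$ bits. Then both $\mathcal F$ and $\mathcal B_{\mathcal F}$ have robust accuracy at most $1/2+1/P$. If the generator is real-secure, this holds for arbitrary real weights.*
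3. *Some ordinary classifier with $O(P)$ neurons and $O(P)$-bit weights has robust accuracy $1$.*

**Proof Idea.** All the orthants meet at $y_0$. Suppose that a network is robust at both $x_{\sigma,1}$ and $x_{\sigma,-1}$. By continuity, some neuron must then change state at $t=a(\sigma)$ on the line $y=y_0$, where the input no longer displays $\sigma$. A small network changes state at few points of this line, and such points are easy to detect. This distinguishes $a(\sigma)$ from a random number. The full proof is in Appendix B.

**Remark 6.** *The separation occurs at the optimal radius. For $\eta>0$, put*

$$\tilde\sigma_\eta(y)_j=\min\{1,\operatorname{ReLU}(y_j-1/2)/\eta\}.$$

*For every $\eta\in(0,1/8)$, the ordinary classifier $t-\mathcal E(1,\tilde\sigma_\eta(y))$ has robust accuracy $1$ at radius $1/8-\eta$. Thus $O(n^{12})$ neurons suffice at every smaller radius, while $\Theta(P)$ are needed at radius $1/8$.*

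### 4.2 Continuous Functions

Define

$$f(t,y)=\min\Big\{\operatorname{ReLU}\big(t-\mathcal B_{\mathcal G}(y)\big),\ \min_j|y_j-1/2|\Big\}.\tag{4}$$

The second term vanishes on the boundaries of the orthants. So on the closure of $O_\sigma$, we may replace $\mathcal B_{\mathcal G}(y)$ by the constant $a(\sigma)$. It follows that $f$ is CPWL and $1$-Lipschitz for the $\ell_\infty$ norm.

We may also replace $\mathcal B_{\mathcal G}(y)$ by $\mathcal E(1,\sigma(y))$, where $\sigma(y)_j=\mathbf 1[y_j>1/2]$. Hence $f$ is computed by $N$ Heaviside gates and $O(n^{12})$ ReLU neurons with weights in $[-1,1]$.

**Theorem 7.** *Let $\mathcal F$ be a ReLU network with $s$ neurons.*

1. *Suppose that its weights are real numbers of absolute value at most $W$, where $W\ge2$, and that $|\mathcal F-f|\le2^{-4P}$ on $\mathbb I^{N+1}$. Then $s\log W>P/16$.*
2. *Suppose that the generator is real-secure and that $\mathcal F=f$ on $\mathbb I^{N+1}$. Then $s>P/2$, with no restriction on the weights.*

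The proof is in Appendix C.

**Remark 8.** *Counting pieces cannot give Theorem 7, since $f$ has only $2^{O(n^4)}$ of them. Its slopes are simple, since its gradient is always $0$ or a signed unit vector. Its biases can be produced by a small ReLU network, since $a(\sigma)=\mathcal E(1,\sigma)$. The obstruction is that every intermediate value of a ReLU network must be continuous.*

**Corollary 9.** *Under Assumption 3, there are $1$-Lipschitz CPWL functions $f_n$ with the following properties.*

1. *Each $f_n$ is computed by $n^{O(1)}$ ReLU and Heaviside units with weights in $[-1,1]$.*
2. *Each $f_n$ is a uniform limit of ReLU networks with one fixed architecture of size $n^{O(1)}$.*
3. *Every ReLU network that computes $f_n$ with $s$ neurons and real weights in $[-2^s,2^s]$ has $s=n^{\omega(1)}$. Under subexponential security, $s\ge2^{n^{\Omega(1)}}$.*

*If the generators are real-secure, part 3 holds for arbitrary real weights.*

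*Proof.* Take (4) with $P=\lfloor S^{1/(2C)}\rfloor$. Part 1 was shown above, and the lower bounds follow from Theorem 7.

For part 2, replace $\mathcal B_{\mathcal G}(y)$ in (4) by $\mathcal E(1,\tilde\sigma_\eta(y))$. The result equals $f$ when $\min_j|y_j-1/2|\ge\eta$. Otherwise both functions lie in $[0,\eta]$. Now let $\eta\to0$. $\square$

## 5 Conclusion

Under a standard assumption, a piecewise constant component can do more than mask the gradient of an ordinary network. With one skip connection, a small bias classifier reaches a robust accuracy that ordinary networks attain only at superpolynomial size. The same construction shows that branching cannot be removed from piecewise linear programs with real constants at polynomial cost, even when their output is continuous.

**Limitations and Future Research.** The lower bounds are conditional, and the case of completely unrestricted real weights needs real-security. The separation uses long weights and concerns the optimal radius or very high accuracy, so it does not provide a practical defense. It addresses the question of Hertrich & Sering in the model that counts real operations, not in the bit model. We do not know whether branching can be removed when the target is convex, or whether one-way functions would suffice for our results.

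## A Proof of Theorem 4

We describe networks as straight-line programs. A sum, a minimum or a maximum of two values, or a multiplication by a constant in $[-1,1]$, takes $O(1)$ neurons with weights in $[-1,1]$.

### A.1 Construction

**Matrices of a branching program.** Number the nodes of a program $\varphi$ by elements of $\{1,\dots,n\}$, with start node $1$ and accepting sink $2$. For a variable index $v$ and a bit $b$, let $T^\varphi_{v,b}\in\{0,1\}^{n\times n}$ be the following matrix. It sends the basis vector of each node that reads $k_v$ to the basis vector of its $b$-successor, and it fixes all other basis vectors.

A sweep over $v=1,\dots,n$ advances the computation by at least one edge, unless a sink has been reached. Therefore

$$\varphi(k)=e_2^{\mathsf T}\big(T^\varphi_{n,k_n}\cdots T^\varphi_{1,k_1}\big)^ne_1.\tag{5}$$

**Moduli.** Put $M_0=2^{n^3}$. Given $M_{r-1}$, let $q_r$ be the largest product of an initial segment of the primes that is at most $M_{r-1}^{1/(4n^2)}$. Put $M_r=q_rM_{r-1}$.

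We have $q_r\ge6$. The first prime not dividing $q_r$ is at most $q_r-1$, because $q_r-1$ has a prime factor. By maximality,

$$M_{r-1}^{1/(8n^2)}<q_r\le M_{r-1}^{1/(4n^2)}.\tag{6}$$

Let $R$ be the first index with $M_R\ge2^P$, and let $M=M_R$. By (6), $M\le2^{2P}$ and $R=O(n^2\log P)=O(n^3)$.

The number of prime factors of $q_r$ is at most $2P\le2^n$. Each is at most $2^{2n}$, since the $j$-th prime is at most $j^2$ for $j\ge2$.

**One round.** Fix $r$. Assign distinct programs $\varphi_{p,i}$ of the generator to the pairs $(p,i)$, where $p$ is a prime dividing $q_r$ and $0\le i<6n$. This is possible because $12nP\le S$.

By the Chinese remainder theorem, there are matrices $A_{i,v,b}$ with entries in $\{0,\dots,q_r-1\}$ such that

$$A_{i,v,b}\equiv T^{\varphi_{p,i}}_{v,b}\pmod p\qquad\text{for every prime }p\mid q_r.$$

Define the nonnegative integer

$$Y_r(k)=\sum_{i=0}^{6n-1}2^i\,e_2^{\mathsf T}\big(A_{i,n,k_n}\cdots A_{i,1,k_1}\big)^ne_1.\tag{7}$$

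By (5), for each prime $p\mid q_r$,

$$Y_r(k)\equiv\sum_{i=0}^{6n-1}2^i\varphi_{p,i}(k)\pmod p.\tag{8}$$

Since $n$ is large, $6n+n^2\log n\le n^3/4$. Together with (6), this gives

$$Y_r(k)\le2^{6n}(nq_r)^{n^2}\le M_{r-1}^{1/2}\le2^{-3n}M_{r-1}.\tag{9}$$

**All rounds.** Let $\sigma=(X_0,k^{(1)},\dots,k^{(R)})$, where $X_0\in\{0,\dots,M_0-1\}$ is written in binary and each $k^{(r)}\in\{0,1\}^n$. Thus $N=n^3+nR=O(n^4)$. Under $\Sigma$, these components are independent, $X_0$ is uniform, and $k^{(r)}\sim\mathcal K$. Define

$$X_r=q_rX_{r-1}+Y_r(k^{(r)}),\qquad X(\sigma)=X_R.\tag{10}$$

Then, for every $\sigma$,

$$\frac{X(\sigma)}M=\frac{X_0}{M_0}+\sum_{r=1}^R\frac{Y_r(k^{(r)})}{M_r}<1+R\,2^{-3n}<2.\tag{11}$$

### A.2 Proof of Part 1

Let $U_r$ be uniform on $\{0,\dots,M_r-1\}$ and independent of the keys. Let $H_r$ be the distribution of $X_R$ obtained by setting $X_r=U_r$ and running the remaining rounds of (10). Then $H_0$ is the law of $X(\sigma)$, and $H_R$ is uniform. As in (11), all values that occur below are less than $2M$.

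Fix a test and a round $r$, and write $q=q_r$ and $Y=Y_r(k^{(r)})$. We pass from $H_{r-1}$ to $H_r$ in three steps.

*Step 1: remove the quotient.* In $H_{r-1}$,

$$X_r=q\big(U_{r-1}+\lfloor Y/q\rfloor\big)+(Y\bmod q).$$

For each fixed key, (9) shows that $U_{r-1}+\lfloor Y/q\rfloor$ is within total variation distance $2^{-3n}$ of $U_{r-1}$. At a cost of $2^{-3n}$, we may therefore take

$$X_r=qU_{r-1}+(Y\bmod q).$$

*Step 2: use the generator.* For a string $\beta=(\beta_{p,i})$ of bits, let $Z(\beta)\in\{0,\dots,q-1\}$ be congruent to $\sum_i2^i\beta_{p,i}$ modulo each prime $p\mid q$. By (8), $Y\bmod q=Z(\beta)$ for $\beta_{p,i}=\varphi_{p,i}(k^{(r)})$.

We claim that replacing $\beta$ by uniform bits changes the acceptance probability by at most $1/S$. Fix $U_{r-1}$ and the later keys, which are independent of $\beta$. Then $X_R$ is a fixed integer affine function of $Z(\beta)$, with coefficients of $O(P)$ bits. It is computed from $\beta$ by $P^{O(1)}\le S/2$ Boolean gates, or by a ReLU network satisfying the same bound. Composing with the test gives a distinguisher of size at most $S$. Definition 2 and averaging prove the claim.

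*Step 3: make the residue uniform.* For uniform $\beta$, the residues modulo different primes are independent. Each is within distance $p\,2^{-6n}\le2^{-4n}$ of uniform. There are at most $2^n$ primes, so $Z(\beta)$ is within distance $2^{-3n}$ of uniform. If $Z$ is uniform, then $qU_{r-1}+Z$ has the law of $U_r$.

Summing over the rounds, the advantage of the test is at most

$$R\big(1/S+2^{1-3n}\big)\le2R/S\le1/P.\qquad\square$$

### A.3 Proof of Part 2

Fix $r$ and $i$. Write $k=k^{(r)}$ and $\widehat A_{v,b}=A_{i,v,b}/(nq_r)$. Each $\widehat A_{v,b}$ maps $[0,g]^n$ into itself. So for $u\in[0,g]^n$,

$$\widehat A_{v,k_v}u=\min\{\widehat A_{v,1}u,\ gk_v\}+\min\{\widehat A_{v,0}u,\ g-gk_v\},\tag{12}$$

where the minima are taken entrywise. The right side uses only $u$ and the inputs $g$ and $gk_v$, and it takes $O(n^2)$ operations.

Start from $u=ge_1$ and apply (12) for the $n^2$ factors in (7). The second entry of the result is $g(nq_r)^{-n^2}$ times the matrix entry in the $i$-th summand of (7).

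By (11), $g\,a(\sigma)$ is a linear combination of these values, of $g$, and of the scaled bits of $X_0$. The coefficients are

$$\frac{2^i(nq_r)^{n^2}}{4M_r},\qquad\frac14,\qquad\frac{2^j}{4M_0}\quad(0\le j<n^3).$$

By (9), they lie in $[0,1]$ and have $O(P)$ bits, as do the entries of the $\widehat A_{v,b}$. The number of operations is $O(R\cdot n\cdot n^2\cdot n^2)=O(n^8)$. $\square$

### A.4 Proof of Part 3

For $z\in\mathbb R^N$, let $\mathbf 1[z>\tau]$ be the vector of the bits $\mathbf 1[z_j>\tau]$. Define

$$G_0(z)=a(0)z_1+\int_0^\infty\big(a(\mathbf 1[z>\tau])-a(0)\big)\,d\tau.$$

This function is positively homogeneous.

We first compute it by a network. Sort the numbers $\operatorname{ReLU}(z_j)$ as $u_1\ge\dots\ge u_N$, using $O(N^2)$ minima and maxima, and set $u_{N+1}=0$. Put

$$g_i=u_i-u_{i+1},\qquad \beta_{i,j}=\min\{\operatorname{ReLU}(z_j),u_i\}-\min\{\operatorname{ReLU}(z_j),u_{i+1}\}.$$

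If $g_i>0$, then $\beta_i=g_i\mathbf 1[z>\tau]$ for every $\tau\in(u_{i+1},u_i)$. If $g_i=0$, then $\beta_i=0$. The integrand vanishes for $\tau>u_1$. By part 2,

$$G_0(z)=a(0)z_1+\sum_{i=1}^N\big(\mathcal E(g_i,\beta_i)-a(0)g_i\big).$$

So $\mathcal G(y)=-2G_0(y-y_0)$ is a network with $O(Nn^8+N^2)=O(n^{12})$ neurons and weights of the required kind.

We now find its bias. Let $y\in O_\sigma$ and $z=y-y_0$. For $|\eta|<\min_j|z_j|$, the integral formula gives

$$G_0(z+\eta\mathbf 1)-G_0(z)=a(0)\eta+\int_{-\eta}^0\big(a(\sigma)-a(0)\big)\,d\tau=\eta\,a(\sigma).$$

Consider a linear region whose interior meets $O_\sigma$. By homogeneity, $G_0(z)=w\cdot z$ on it, and the last identity gives $w\cdot\mathbf 1=a(\sigma)$. On this region, therefore,

$$\mathcal G(y)=-2w\cdot y+a(\sigma).$$

Every full-dimensional linear region containing a point of $O_\sigma$ is of this kind. $\square$

## B Proof of Theorem 5

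Put $h=1/(4M)$, and for each integer $X$ put $t_X=1/4+Xh$. Thus $a(\sigma)=t_{X(\sigma)}$.

For a network (1), define its *pattern* on the central line by

$$\pi(t)=\big(\operatorname{sign}z_j(t,y_0)\big)_{j\le s+1}\in\{-1,0,1\}^{s+1}.$$

Call $X$ *marked* if $\pi(t_X-h)\ne\pi(t_X+h)$. We begin with two lemmas.

**Lemma 10.** *At most $2\cdot3^{s+1}$ integers are marked. If $X$ is not marked, then on some open box around $(t_X,y_0)$ we have*

$$\mathcal F(t,y)=\alpha t+\psi(y)$$

*with $\alpha$ constant and $\psi$ CPWL. Moreover, the sign of $\mathcal F$ on this box does not depend on $t$.*

*Proof.* Fix a sign vector $\pi^*$. In (1), replace $\operatorname{ReLU}(z_i)$ by $z_i$ if $\pi^*_i=1$ and by $0$ otherwise. This yields affine functions $z_j^*$. By induction on $j$, we have $\pi(t)=\pi^*$ if and only if $\operatorname{sign}z_j^*(t,y_0)=\pi_j^*$ for all $j$.

Hence each pattern occupies an interval, which may be empty or a single point. The sequence $\pi(t_X)$ therefore changes at most $3^{s+1}$ times, and each change marks at most two integers.

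Suppose that $X$ is not marked. Then $\pi$ equals a constant $\pi^*$ on $[t_X-h,t_X+h]$. Choose an open box around $(t_X,y_0)$, of radius less than $h$, on which each $z_j$ with $\pi_j^*\ne0$ keeps its sign. We show by induction that on this box

$$z_j(t,y)=\alpha_jt+\psi_j(y),\qquad\text{with }\alpha_j=0\text{ whenever }\pi_j^*=0.$$

Let $i<j$. If $\pi_i^*\ne0$, then $\operatorname{ReLU}(z_i)$ equals $z_i$ or $0$ throughout the box. If $\pi_i^*=0$, it depends only on $y$. So $z_j$ has the stated form. If $\pi_j^*=0$, then $z_j(\cdot,y_0)$ vanishes on an interval, which forces $\alpha_j=0$.

Finally take $j=s+1$. Either $\mathcal F$ has constant nonzero sign on the box, or it does not depend on $t$ there. $\square$

**Lemma 11.** *Let $s\le P/2$. Suppose that the weights are rational with at most $S^{1/C}$ bits, or that the generator is real-secure. Then*

$$\Pr_{\sigma\sim\Sigma}[X(\sigma)\text{ is marked}]\le2/P.$$

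*Proof.* We show that a test decides whether $X\in\{0,\dots,2M-1\}$ is marked.

In the rational case, evaluate (1) exactly at the two points $(t_X\pm h,y_0)$. Each value is a sum over paths, and a path uses each weight at most once. So the product of all denominators of weights and inputs is a common denominator. All numbers have $(S^{1/C})^{O(1)}$ bits, and $S/2$ gates suffice when $C$ is large.

In the real-secure case, $t_X\pm h$ is affine in the digits of $X$, so we can run two copies of $\mathcal F$. There are finitely many inputs. Hence, for a large enough weight $K$, the value $\min\{1,K\operatorname{ReLU}(\pm z_j)\}$ equals $\mathbf 1[\pm z_j>0]$ on all of them. Comparing these bits gives a network with $O(s+1)$ neurons.

By Lemma 10 and part 1 of Theorem 4, the probability is at most

$$\frac{2\cdot3^{P/2+1}}{2^P}+\frac1P\le\frac2P.\qquad\square$$

*Proof of part 1.* If $\|(t,y)-x_{\sigma,c}\|_\infty<1/8$, then $y\in O_\sigma$ and $c(t-a(\sigma))>0$. Apply part 3 of Theorem 4. $\square$

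*Proof of part 2.* Suppose that $X(\sigma)$ is not marked, and take the box from Lemma 10. Choose $y\in O_\sigma$ close to $y_0$ such that $\psi$ is affine near $y$.

For small $\eta>0$, the points $(a(\sigma)\pm\eta,y)$ lie in the box, and they lie in the perturbation balls of $x_{\sigma,\pm1}$ respectively. The sign of $\mathcal F$ is the same at both points. So is the value of $\mathcal B_{\mathcal F}$, because $\mathcal F$ is affine near the segment joining them.

Thus each of the two classifiers fails to be robust at one or both of $x_{\sigma,1}$ and $x_{\sigma,-1}$. By Lemma 11, its robust accuracy is at most $\frac12+\frac12\cdot\frac2P$. $\square$

*Proof of part 3.* Let $y\in O_\sigma$. Put $v=4Mt$ and $V=4Ma(\sigma)$, so that $V$ is an integer. For $\theta\in\{0,1/2\}$, define

$$g_\theta=\min\Big\{\operatorname{dist}(v+\theta,\mathbb Z),\ \min_j|y_j-1/2|\Big\},\qquad c_\theta=\lfloor v+\theta\rfloor+\tfrac12-\theta,$$

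and consider the score

$$\mathcal F=g_0(c_0-V)+g_{1/2}(c_{1/2}-V).$$

Suppose that $v\ne V$. Each summand is zero or has the sign of $v-V$. The first is nonzero if $v\notin\mathbb Z$, and the second is nonzero if $v\in\mathbb Z$. So this score has robust accuracy $1$.

It remains to compute it. Fix $\theta$, and take $m=O(P)$ with $2^m\ge4M+1$. Put $v_0=v+\theta$ and

$$d_i=v_i-2^{m-i-1},\qquad v_{i+1}=|d_i|\qquad(0\le i<m).$$

Then $v_i\in[0,2^{m-i}]$, and the distance to $\mathbb Z$ is preserved. This distance equals $\min\{v_m,1-v_m\}$, which gives $g_\theta$.

Let $\gamma_i=g_\theta(\lfloor v_i\rfloor+1/2)$. Then $\gamma_m=g_\theta/2$, and

$$\gamma_i=2^{m-i-1}g_\theta+\max\{-\gamma_{i+1},\min\{\gamma_{i+1},2^md_i\}\}.$$

Indeed, all terms vanish if $g_\theta=0$. Otherwise $\gamma_{i+1}\le2^mg_\theta\le2^m|d_i|$, so the last term equals $\operatorname{sign}(d_i)\gamma_{i+1}$. The identity follows because folding at an integer maps midpoints of unit intervals to midpoints.

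This computes $g_\theta c_\theta=\gamma_0-\theta g_\theta$. Finally,

$$g_\theta\sigma_j=\min\{g_\theta,\operatorname{ReLU}(y_j-1/2)\},\qquad g_\theta V=4M\,\mathcal E(g_\theta,g_\theta\sigma).$$

The total number of neurons is $O(P+n^{12})=O(P)$, and all weights have $O(P)$ bits. $\square$

## C Proof of Theorem 7

We keep the notation $h$ and $t_X$ from Appendix B. Lipschitz constants refer to the $\ell_\infty$ norm. Rounding real weights may change the signs of neurons, so for part 1 we use a test based on a convex function.

**Lemma 12.** *Let $\mathcal F$ have $s$ neurons and weights bounded by $W\ge2$, with $s\log W\le P/16$. Then there is a convex, $2^{P-5}$-Lipschitz function $\Phi$ such that $\Phi-\mathcal F$ is convex. A Boolean circuit of size $P^{O(1)}$ computes $\Phi(t_X,y_0)$ to within $h/32$ for $-1\le X\le2M$.*

*Proof.* If $s=0$, take $\Phi=0$. Otherwise define recursively

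$$D_j=\sum_{i<j}|w_{ji}|\Phi_i,\qquad \Phi_j=\operatorname{ReLU}(z_j)+2D_j,\qquad \Phi=D_{s+1}.\tag{13}$$

Suppose that $\Phi_i\pm\operatorname{ReLU}(z_i)$ are convex for all $i<j$. Then $D_j\pm z_j$ are convex, and so is their average $D_j$. Hence

$$\Phi_j+\operatorname{ReLU}(z_j)=2\max\{D_j,D_j+z_j\}\qquad\text{and}\qquad\Phi_j-\operatorname{ReLU}(z_j)=2D_j$$

are convex. By induction, $\Phi$ and $\Phi-\mathcal F$ are convex.

Let $d=N+1$. The recursions (1) and (13) give, for $j\le s$,

$$\operatorname{Lip}(z_j)\le dW(1+W)^{j-1},\qquad \operatorname{Lip}(\Phi_j)\le dW(1+W)^s(1+2W)^{j-1}.$$

Therefore

$$\operatorname{Lip}(\Phi)\le sdW^2(6W^2)^s\le dW^{8s}\le d\,2^{P/2}\le2^{P-5}.$$

The same recursions bound all intermediate values on the cube by $2^{O(P)}$. They also show that errors of size $\eta\le1$ in the weights, inputs and arithmetic operations change the output by at most $2^{O(P)}\eta$. So fixed-point arithmetic with $O(P)$ bits gives the required accuracy. The rounded weights are hardwired into the circuit. $\square$

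*Proof of part 1.* Suppose that $s\log W\le P/16$. Take $\Phi$ from Lemma 12, and put $\Lambda=2^{P-5}$. Write

$$\Delta_\eta\Phi(t,y)=\Phi(t+\eta,y)-2\Phi(t,y)+\Phi(t-\eta,y).$$

We show that $\Delta_h\Phi(t,y_0)$ is large at every $a(\sigma)$ but at few grid points.

Fix $\sigma$, and put

$$a=a(\sigma),\qquad \delta=\frac h{16\Lambda}\ge2^{-3P-1},\qquad y=y_0+\delta(2\sigma-\mathbf 1).$$

By (4), $f(a+\delta,y)=\delta$ and $f(a,y)=f(a-\delta,y)=0$. Since $\Phi-\mathcal F$ is convex,

$$\Delta_\delta\Phi(a,y)\ge\Delta_\delta\mathcal F(a,y)\ge\delta-4\cdot2^{-4P}\ge3\delta/4.$$

By convexity of $\Phi$, the ratio $\Delta_\eta\Phi(a,y)/\eta$ is nondecreasing in $\eta>0$. So $\Delta_h\Phi(a,y)\ge3h/4$. Moving from $y$ to $y_0$ changes this quantity by at most $4\Lambda\delta=h/4$. Thus

$$\Delta_h\Phi(t_{X(\sigma)},y_0)\ge h/2\qquad\text{for every }\sigma.\tag{14}$$

On the other hand, the second differences of $\Phi$ are nonnegative, and their sum telescopes:

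$$\sum_{X=0}^{M-1}\Delta_h\Phi(t_X,y_0)\le2\Lambda h.$$

So at most $8\Lambda\le M/4$ of them reach $h/4$.

Consider the test that computes $\Delta_h\Phi(t_X,y_0)$ to within $h/8$ and accepts if the result is at least $3h/8$. By Lemma 12, it has $P^{O(1)}\le S/2$ gates. By (14), it accepts every $X(\sigma)$. It accepts a uniform $X$ with probability at most $1/4$. This contradicts part 1 of Theorem 4. $\square$

*Proof of part 2.* Suppose that $\mathcal F=f$ and $s\le P/2$. By Lemma 11, some $X(\sigma)$ is not marked. By Lemma 10, $\mathcal F(\cdot,y)$ is affine near $a(\sigma)$ for every $y$ close to $y_0$.

But for $y\in O_\sigma$, the function $f(\cdot,y)$ has slope $0$ immediately to the left of $a(\sigma)$ and slope $1$ immediately to its right. This is a contradiction. $\square$
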